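\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{de}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\equaldis}{\stackrel{d}{=}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}.}

\begin{document}

\centerline{\Large Every distribution is a conditional limit of a $W_p$ scale mixture}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} We ask which conditional limit laws are possible for $W_p$ scale mixtures with unbounded radius and positive continuous densities. If centring is allowed, every distribution on the real line occurs, with a radius in the Gumbel max-domain of attraction. This holds for conditioning on a large value, for conditioning on an exceedance, and for the concomitants of the largest order statistics. Next we condition on a large value and allow scaling only, for a radius in the Gumbel domain and a tail of $W_p$ that is regularly varying at 1 with index $\alpha$. The positive limits are then exactly the multiplicative factors of the Kotz radius if $\alpha>0$, and are arbitrary if $\alpha=0$. Convergence in total variation is rigid, provided the conditioned component is of smaller order than the conditioning one. A scaling limit with a positive continuous density on $(0,\infty)$ is then of Kotz type, and a centred limit with such a density on $\R$ is Gaussian, whatever the norming functions.

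\section{Introduction}
Let $(X,Y)$ be a bivariate random vector with radial decomposition
\begin{equation}\label{eq:XY}
X=RW_p,\qquad Y=R(1-W_p^p)^{1/p},\qquad p\in(0,\infty),
\end{equation}
where the radius $R>0$ has distribution function $F$ and is independent of $W_p\in(0,1)$. Write $Y_u$ for a random variable distributed as $Y$ given $X=u$. The moduli of the components of a spherical vector have this form with $p=2$, and Berman (1983) obtained a Gaussian conditional limit for spherical vectors with $F$ in the Gumbel max-domain of attraction. Hashorva (2009) replaced sphericity by the assumption that the density of $W_p$ is regularly varying at 1 with index $\alpha-1$, $\alpha>0$, and bounded by a power away from 1. If $w$ is the scaling function of $F$, his Kotz approximation reads
\begin{equation}\label{eq:kotz}
(u^{1-p}w(u))^{1/p}\,Y_u\todis \cR_\alpha,\qquad \cR_\alpha^p\sim Gamma(\alpha,1/p).
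\end{equation}
Foug\`eres and Soulier (2010) and Barbe and Seifert (2013) treat more general polar representations, again under regular variation conditions.

These results give sufficient conditions for particular limits. They leave open what the radial decomposition itself implies. The question matters for the conditional extreme value models of Heffernan and Tawn (2004) and Heffernan and Resnick (2007). Their limit law is unspecified, and a radial decomposition is a natural way to try to reduce it to a parametric family.

There is good reason to expect such a reduction. If $\ln R$ were exponential with rate $\lambda$, the conditional law of $\ln W_p$ would be its exponential tilt with parameter $\lambda$. In the Gumbel domain $\ln R$ is locally exponential, with a rate that tends to infinity. Balkema et al.\ (1999) proved that exponential tilts have only Gaussian and Gamma limits as $\lambda\to\infty$. The Gamma limit corresponds to \eqref{eq:kotz}. Gaussian behaviour is familiar from sums with thin tails, see Balkema et al.\ (1993); see also Lehtomaa (2015) on two summands conditioned on their sum.

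We show that this expectation fails completely for convergence in distribution, and that it is restored by convergence in total variation. All results concern unbounded $R$ and positive continuous densities.\\
a) Every distribution on $\R$ is the limit of $(Y-B(u))/A(u)$, both given $X=u$ and given $X>u$, for some model \eqref{eq:XY} with $F$ in the Gumbel domain (Theorem \ref{th:univ}).\\
b) Suppose that $F$ is in the Gumbel domain and that regular variation is imposed on the tail of $W_p$ instead of its density. We determine all positive scaling limits of $Y_u$. They are the multiplicative factors of $\cR_\alpha$ if $\alpha>0$, and are arbitrary if $\alpha=0$ (Theorem \ref{th:factor}).\\
c) Suppose that $Y_u/u\to0$. Among laws with a positive continuous density on $(0,\infty)$, respectively $\R$, only the Kotz laws are scaling limits in total variation, and only the Gaussian laws are centred limits (Theorem \ref{th:tv}).\\
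d) The concomitants of the largest order statistics can have any prescribed limit law (Theorem \ref{th:conco}).

The proofs of a) and b) rest on a coding construction. A noisy measurement of $-\ln W_p$ is written into a remote block of its own binary digits. A periodic factor in the density of $\ln R$ reads that block, so that conditioning on $X$ reveals the measurement. The conditional law then has the shape of the noise, which we are free to choose. Hiding dependence at scales invisible to weak convergence is an old idea, see Kimeldorf and Sampson (1978). The difficulty here is that the measurement must be renewed infinitely often as $u$ grows, while the conditional law must keep its shape at \emph{every} $u$.

The paper is organised as follows. Section 2 fixes the notation, Sections 3 and 4 treat the two modes of convergence, and Section 5 deals with concomitants. All proofs are in Section 6.

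\section{Preliminaries}
Throughout, $F$ has an infinite upper endpoint and $\overline F=1-F$. We write $F\in MDA(\Lambda,w)$ if
$$\lim_{u\to\infty}\overline F(u+x/w(u))/\overline F(u)=e^{-x},\qquad x\in\R.$$
Then $uw(u)\to\infty$, and $\ln R$ is in the Gumbel domain with scaling function $e^tw(e^t)$. By the von Mises representation (Resnick (1987), Section 1.1) there is a positive absolutely continuous function $\lambda$ with
\begin{equation}\label{eq:vm}
\lambda(t)\sim e^tw(e^t),\qquad (1/\lambda)'(t)\to0,\qquad \pk{\ln R>t}\sim C\exp\Bigl(-\int_0^t\lambda\Bigr).
\end{equation}
Hence $\lambda(t+y/\lambda(t))\sim\lambda(t)$ locally uniformly in $y$. For any fixed $k>0$ and all large $t$ we have $1/\lambda(t+v)\le1/\lambda(t)+v/k$ for $v\ge0$, so that
\begin{equation}\label{eq:G}
G_t(y):=\exp\Bigl(-\int_t^{t+y/\lambda(t)}\lambda\Bigr)\to e^{-y},\qquad G_t(y)\le(1+y/k)^{-k},\qquad y\ge0.
\end{equation}
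The law $Gamma(a,b)$ has density proportional to $x^{a-1}e^{-bx}$. We work with
$$V:=-\ln W_p,\qquad Z:=\ln R,\qquad S:=Z-V=\ln X.$$

\begin{de}
The mixture \eqref{eq:XY} is called regular if $Z$ has a positive, bounded, continuous density $f_Z$ on $\R$, and $V$ has a positive continuous density $f_V$ on $(0,\infty)$ which is bounded on $[1,\infty)$.
\end{de}

For a regular mixture, $V$ given $S=t$ has the density
\begin{equation}\label{eq:pt}
p_t(v)=f_V(v)f_Z(t+v)/f_S(t),\qquad v>0,
\end{equation}
where $f_S$ is the density of $S$. The map $t\mapsto p_t$ is continuous in $L^1$, and we always use this version. With $t=\ln u$ and $V$ drawn from $p_t$ we have $Y_u=u(e^{pV}-1)^{1/p}$.

A $W_p$ scale mixture in $\R^d$ is a linear image $\vk X=\vk A(Y\vk U_I,X\vk U_J)$. Here $I,J$ partition $\{1,\ldots,d\}$, and $\vk U_I,\vk U_J$ are unit vectors for given norms, independent of each other and of $(X,Y)$. Suppose that $\vk A_{JI}=0$, that $\vk A_{JJ}$ is invertible, and that $\vk U_J$ satisfies the density condition A1 of Hashorva (2009). By Theorem 2.2 of that paper,
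$$(\vk X_I\mid \vk X_J=\vk a_J)\equaldis \vk A_{II}Y_u\vk U_I+\vk A_{IJ}\vk A_{JJ}^{-1}\vk a_J,\qquad u=\|\vk A_{JJ}^{-1}\vk a_J\|_J.$$
A scaling limit $\cR$ of $Y_u$ therefore yields the limit $\vk A_{II}\cR\vk U_I$ in every dimension. For this reason we state the results for $(X,Y)$.

\section{Universality of the Conditional Limits}
Our main result is the following.

\begin{theo}\label{th:univ}
Let $p,\delta\in(0,\infty)$, and let $\xi$ be any real random variable. There is a regular mixture \eqref{eq:XY} with
$$\overline F(u)=u^{o(1)}\exp(-u^\delta),\qquad F\in MDA(\Lambda,w),\qquad w(u)=\delta u^{\delta-1},$$
and there are functions $A(u)>0$ and $B(u)$, such that the following holds as $u\to\infty$.\\
a) $Y_u/u\to0$ in probability, and locally uniformly in $x\in\R$
\begin{equation}\label{eq:loc}
\frac{Y_{u+x/w(u)}-B(u)}{A(u)}\todis\xi.
\end{equation}
b) With $\mathcal E$ a unit exponential variable independent of $\xi$,
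\begin{equation}\label{eq:exc}
\Bigl(w(u)(X-u),\frac{Y-B(u)}{A(u)}\Bigr)\Bigm| X>u\ \todis\ (\mathcal E,\xi).
\end{equation}
\end{theo}

We turn to the normalisation of \eqref{eq:kotz}, which has no centring. Let $w$ be the scaling function of some distribution function in the Gumbel domain with infinite upper endpoint. For $\alpha\ge0$ let $\mathcal C(\alpha,w)$ be the class of regular mixtures for which $F\in MDA(\Lambda,w)$ and $v\mapsto\pk{W_p>1-v}$ is regularly varying at 0 with index $\alpha$. A random variable $\cR\in(0,\infty)$ is \emph{attainable} in this class if $c(u)Y_u\todis\cR$ for some mixture in the class and some measurable $c>0$.

\begin{theo}\label{th:factor}
Let $p\in(0,\infty)$, and let $w$ be as above.\\
a) For $\alpha>0$, $\cR$ is attainable in $\mathcal C(\alpha,w)$ if and only if there is a positive random variable $\mathcal M$, independent of $\cR$, with
\begin{equation}\label{eq:factor}
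\mathcal M\cR^p\sim Gamma(\alpha,1).
\end{equation}
b) Every $\cR\in(0,\infty)$ is attainable in $\mathcal C(0,w)$.\\
c) For $\alpha>0$ and any real random variable $\xi$, some mixture in $\mathcal C(\alpha,w)$ satisfies $(Y_u-B(u))/A(u)\todis\xi$ with suitable $A>0$ and $B$.\\
In each case the mixture can be chosen so that $Y_u/u\to0$ in probability.
\end{theo}

\begin{remark}
(a) Relation \eqref{eq:exc} is the model of Heffernan and Resnick (2007) with a product limit. Thus a radial decomposition with a radius in the Gumbel domain puts no restriction on the limit law of the conditioned component.\\
(b) Our examples satisfy the assumptions on $R$ and $W_p$ under which \eqref{eq:kotz} was proved, except for the regular variation of the density of $W_p$. The norming functions that we construct are continuous, but they oscillate.\\
(c) For $\alpha>0$, every mixture in $\mathcal C(\alpha,w)$ has the Gamma limit \eqref{eq:excgamma} below when we condition on $X>u$. By part c), the limits given $X=u$ and given $X>u$ can both exist and be unrelated. Resnick and Zeber (2012) discuss the two kinds of conditioning for general random vectors.
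\end{remark}

{\bf Example 1.} [Factors of the Gamma law] The product of independent $Beta(\alpha,\gamma)$ and $Gamma(\alpha+\gamma,1)$ variables is $Gamma(\alpha,1)$. So the Beta limit, which Hashorva (2009) obtains in the Weibull domain, is attainable in the Gumbel domain. So is the Kotz radius $\cR_{\alpha'}$ for every $\alpha'>\alpha$. For $\alpha'<\alpha$ it is not attainable, as a comparison of negative moments shows.

{\bf Example 2.} [Nearly spherical vectors] Take $p=2$ and $\alpha=1/2$, as for a bivariate spherical vector, and give $Y$ an independent symmetric sign. The limit in \eqref{eq:kotz} is then Gaussian. By Example 1 with $\gamma=1$, there is a mixture with the same $w$ and the same tail index for which the limit is uniform on $[-1,1]$.

\section{Strong Approximation}
Hashorva (2009) calls the approximation strong if the conditional densities converge. By Scheff\'e's lemma this implies convergence in total variation, for which the picture is very different.

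\begin{theo}\label{th:tv}
Consider a regular mixture such that $Y_u/u\to0$ in probability.\\
a) Suppose that $c(u)Y_u\to\cR$ in total variation for some function $c>0$, and that $\cR$ has a positive continuous density on $(0,\infty)$. Then $\cR^p$ is Gamma distributed.\\
b) Suppose that $(Y_u-B(u))/A(u)\to\xi$ in total variation for some functions $A>0$ and $B$, and that $\xi$ has a positive continuous density on $\R$. Then $\xi$ is Gaussian.
\end{theo}

\begin{remark}
The theorem needs no max-domain of attraction, no regular variation and no condition on the norming functions. Both limits occur, namely for the uncoded models from which the proofs of Theorems \ref{th:univ} and \ref{th:factor} start. Limits in total variation with other supports, or with discontinuous densities, are not classified here.
\end{remark}

\section{Asymptotics of Concomitants of Order Statistics}
Let $(X_j,Y_j)$, $j\le n$, be independent copies of $(X,Y)$, and let $Y_{[i:n]}$ be the second component of the pair whose first component is the $i$th order statistic. Nagaraja and David (1994) derive limit laws for extreme concomitants from conditional limits. Hashorva (2009) shows in this way that they are asymptotically independent with a Kotz limit. Without regular variation the limit can be arbitrary.

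\begin{theo}\label{th:conco}
Let $\xi$ be any real random variable, and take the mixture and the functions $A,B$ of Theorem \ref{th:univ}. If $\pk{X>u_n}=1/n$, then for every fixed $k$
$$\Bigl(\frac{Y_{[n:n]}-B(u_n)}{A(u_n)},\ldots,\frac{Y_{[n-k+1:n]}-B(u_n)}{A(u_n)}\Bigr)\todis(\xi_1,\ldots,\xi_k),\qquad n\to\infty,$$
where $\xi_1,\ldots,\xi_k$ are independent copies of $\xi$.
\end{theo}

\section{Proofs}
We first describe the construction and prove two lemmas about it.

Let $\langle z\rangle$ be the distance from $z$ to the nearest integer. For a function $\rho$ on $\R$ put $\rho^*(x)=\sup_{|h|\le1}|\rho(x+h)|$ and $\|\rho\|_*=\int\rho^*$. Let $d$ be the bounded Lipschitz distance between laws, defined by the test functions $\chi$ with $|\chi|\le1$ and Lipschitz constant at most 1. By $\eta$ and $\eta'$ we denote variables with the symmetric triangular density on $[0,1]$, independent of each other and of everything else.

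\begin{de}
A scheme for $\xi$ consists of probability densities $\nu_s>0$ and $\phi_s$ on $\R$, functions $m_s>0$ on $\R$, and numbers $L_s>0$, $a_s\in(0,1]$, indexed by $s\ge1$. All are jointly continuous in $s$ and their argument, $\|\nu_s\|_*<\infty$, and $s\mapsto\nu_s$ is continuous for this norm. We require that
$$r_s(x):=\nu_s(x)-\int_{-L_s}^{L_s}m_s(b)\phi_s(x-b)\,db\ge0,\qquad \bar m_s:=\int_{-L_s}^{L_s}m_s\to1,$$
and that the law with density $a_s\phi_s(a_s\,\cdot)$ tends to that of $\xi$, as $s\to\infty$.
\end{de}

{\bf The measurement.} Let $\beta$ have density $m_s/\bar m_s$ on $[-L_s,L_s]$, and put $\Theta=(\beta+L_s)/(4L_s)\in[0,1/2]$. Given $\Theta=\theta$, let $\Xi$ have the density
\begin{equation}\label{eq:nust}
\nu_{s,\theta}(x)=\bar m_s\,\phi_s\bigl(x-L_s(4\theta-1)\bigr)+r_s(x).
\end{equation}
Then $\Xi$ has density $\nu_s$. Let $\Theta(s,x)$ be the conditional quantile function of $\Theta$ given $\Xi=x$, evaluated at one uniform variable $U$, the same for all $(s,x)$. The conditional density of $\Theta$ is jointly continuous, so $(s,x)\mapsto\Theta(s,x)$ is continuous in $L^1$.

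{\bf The grid.} Let either $v(x)=e^{-x}$, $x\in\R$, or $v(x)=x^{-2}$, $x>0$, and let $\Phi$ be the inverse of $v$. Take increasing sequences of numbers $K_n\ge1$ and of integers $M_n\ge4$, and integers $T_n$ with
\begin{equation}\label{eq:T}
T_0=0,\qquad T_n-T_{n-1}\ge3M_n,\qquad T_n\ge n+\max_{s\le n+1}L_s,\qquad n\ge1.
\end{equation}
The grid $x_1<x_2<\cdots$ consists of the multiples of $1/M_n$ in $[T_n,T_{n+1})$, $n\ge1$. Such a point $x_k$ has \emph{level} $n$ and \emph{window} $[x_k-M_n,x_k+M_n]\subset[2M_n,\infty)$.

To $x_k$ we assign the block of binary places $e_k+1,\ldots,e_k+M_n$. Here $e_k$ is the least integer for which $2^{-e_k}\le|v'(x_k+M_n+1)|/(2M_n)$ and the block avoids the blocks of all earlier grid points whose windows meet that of $x_k$. There are at most $2M_n^2$ such points, and each excludes fewer than $2M_n$ values. So $N_k:=2^{e_k}$ satisfies
\begin{equation}\label{eq:N}
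2M_n\le N_k\,|v'(x_k+M_n+1)|\le4M_n2^{4M_n^3}.
\end{equation}

{\bf Writing.} Let $\iota_k$ be independent symmetric signs, independent of $U$. Fix $x\in\R$. For each $k$ whose window contains $x$, replace the binary digits of $v(x)$ in the $k$th block by the leading digits of the fractional part of $\iota_k\Theta(s(x_k),x-x_k)$. Here $s(\cdot)$ is the piecewise linear function with $s(T_n)=n$, $n\ge1$, equal to 1 to the left of $T_1$. Denote the resulting number by $v(\bar x)$. If no window contains $x$, put $\bar x=x$.

Choose a continuous function $\ve:\R\to(0,1/2]$ that equals $1/2$ on $(-\infty,1]$ and is at most $2^{-e_k-M_n}$ on the window of each $x_k$ of level $n$. Put $\tilde x=x$ with probability $\ve(x)$, and $\tilde x=\bar x+\ve(x)\eta$ otherwise.

Changing digits after place $e$ moves a number by at most $2^{-e}$. Moreover $|v'|$ is decreasing, and at most 1 on $[2,\infty)$. This gives the following two properties.
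\begin{itemize}
\item[(W1)] Always $|\tilde x-x|\le1$. If $x\ge T_1$ and all windows containing $x$ have level at least $n$, then $|\tilde x-x|\le1/M_n$.
\item[(W2)] If the window of $x_k$, of level $n$, contains $x$, then with probability at least $1-2^{-M_n}$
$$\bigl\langle N_kv(\tilde x)-\iota_k\Theta(s(x_k),x-x_k)\bigr\rangle\le2^{1-M_n}.$$
\end{itemize}
Define $\Pi$ by
\begin{equation}\label{eq:Pi}
\int\chi(x)\Pi(x)\,dx=\int\E\chi(\tilde x)\,dx,\qquad\chi\ge0.
\end{equation}
Thus $\Pi$ is $\ve$ plus a superposition of triangular densities whose widths are locally bounded below. By (W1), $\Pi$ is positive and continuous, and it is bounded on $(-\infty,1]$.

{\bf Reading.} Let $K(\cdot)$ and $\pi_k(\cdot)$ be the piecewise linear functions with $K(T_n)=K_n$ and $\pi_k(x_j)=1_{\{j=k\}}$, constant to the left of $T_1$. Given a continuous function $\tau$ on $\R$ with $\tau(t)\to\infty$ as $t\to\infty$, put
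$$H(x,z)=K(x)\sum_k\pi_k(x)\langle N_kz\rangle^2,\qquad \Psi(z)=\exp\bigl(-H(\tau(z),z)\bigr)\in(0,1].$$

{\bf The mixture.} Let $f_0$ be positive and continuous on the domain of $v$ and zero elsewhere, with $\|f_0\|_*<\infty$. Let $g_0$ be positive, bounded, continuous and integrable on $\R$. We let $\Phi(V)$ and $Z$ be independent, with densities proportional to $f_0\Pi$ and $g_0\Psi$. Note that $\int f_0\Pi\le\|f_0\|_*$. This defines a regular mixture.

For large $t$ we abbreviate $\tau=\tau(t)$, $s=s(\tau)$ and $n=\lfloor s\rfloor$, and we put
$$\hat\theta(t)=\sum_k\pi_k(\tau)\langle N_kt\rangle,\qquad a(t)=a_s,\qquad b(t)=\tau+L_s(4\hat\theta(t)-1).$$

\begin{lem}\label{lem:code}
Given a scheme for $\xi$, one can choose $K_n$ and $M_n$, depending only on the scheme, so that the following holds for all $T_n,\tau,f_0,g_0$ as above. Suppose that for all large $t$ there is $c_t>0$ such that $\rho_t(x):=c_tf_0(\tau+x)g_0(t+v(\tau+x))$ satisfies
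\begin{equation}\label{eq:H1}
\|\rho_t-\nu_s\|_*\le M_{n+1}^{-2},
\end{equation}
and that
\begin{equation}\label{eq:H2}
|\tau(z)-\tau|\le M_{n+1}^{-2}\quad\text{for } t\le z\le t+v(\tau-M_n).
\end{equation}
Then
\begin{equation}\label{eq:code}
\frac{\Phi(V)-b(t)}{a(t)}\Bigm|S=t\ \todis\ \xi,\qquad t\to\infty.
\end{equation}
Moreover, for $z$ as in \eqref{eq:H2},
\begin{equation}\label{eq:frozen}
|\ln\Psi(z)+H(\tau,z)|\le K_{n+2}/M_{n+1}\le1/n.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: choice of $K_n$.} For $K\ge1$, $\pi\in[0,1]$, real $z,z'$ and independent symmetric signs $\iota,\iota'$ put
$$J(\chi)=\int\chi(x)\nu_s(x)\,\E\exp\Bigl(-K\pi\langle z+\iota\Theta(s,x)\rangle^2-K(1-\pi)\langle z'+\iota'\Theta(s,x)\rangle^2\Bigr)dx.$$
For $\theta\in[0,1/2]$ we have $\min_\pm\langle z\pm\theta\rangle=|\langle z\rangle-\theta|$. On $\{\Theta(s,x)=\theta\}$, the average of the exponential over the signs therefore lies between $1/4$ and $1$ times
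$$\exp\bigl(-K\pi(\langle z\rangle-\theta)^2-K(1-\pi)(\langle z'\rangle-\theta)^2\bigr)=c\,e^{-K(\theta-\hat\theta)^2}.$$
Here $\hat\theta=\pi\langle z\rangle+(1-\pi)\langle z'\rangle\in[0,1/2]$, and $c$ does not depend on $\theta$. So the two readings select a single value $\hat\theta$ even when they disagree. This is what allows us to pass from one block to the next.

It follows that $J(\cdot)/J(1)$ is a mixture of the laws $\nu_{s,\theta}$. Up to a factor 4, the mixing density is proportional to $e^{-K(\theta-\hat\theta)^2}$ times the density of $\Theta$. For $s\le n+1$ the density of $\Theta$ is bounded above and away from zero, and $\nu_{s,\theta}$ is uniformly continuous in $(s,\theta)$ for $d$. We can thus choose $K_n$ so that
\begin{equation}\label{eq:J}
d\bigl(J(\cdot)/J(1),\nu_{s,\hat\theta}\bigr)\le a_s/n\qquad\text{for all } K\ge K_n,\ s\le n+1,\ \pi,z,z'.
\end{equation}

\emph{Step 2: choice of $M_n$.} Let $\omega_n(M)$ be the supremum over $s\le n+1$ of
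\begin{align*}
\frac1M&+\int_{|x|>M-1}\nu_s^*(x)\,dx+\int\sup_{|h|\le1/M}|\nu_s(x+h)-\nu_s(x)|\,dx\\
&+\int\nu_s(x)\sup_{|h|,|s'-s|\le1/M}\E|\Theta(s',x+h)-\Theta(s,x)|\,dx.
\end{align*}
The family $\{\nu_s:s\le n+1\}$ is compact for $\|\cdot\|_*$, and $\Theta(s,x)$ is uniformly continuous in $L^1$ on compact sets. Hence $\omega_n(M)\downarrow0$ as $M\to\infty$. For $n\ge2$ choose $M_{n-1}$ so that
\begin{equation}\label{eq:M}
K_{n+2}\,e^{K_{n+2}}\,\omega_n(M_{n-1})\le\min_{s\le n+1}a_s/n.
\end{equation}
Within distance 1 of $\tau$, the function $H(\cdot,z)$ has Lipschitz constant at most $K_{n+2}M_{n+1}$. With \eqref{eq:H2} and \eqref{eq:M} this gives \eqref{eq:frozen}.

\emph{Step 3: comparison.} Fix a large $t$, and let $x_k\le\tau<x_{k+1}$. Write $\tau+x'$ for the coded version of $\tau+x$, and $v_x=v(\tau+x')$. By \eqref{eq:pt} and \eqref{eq:Pi}, the law of $\Phi(V)-\tau$ given $S=t$ is $I(\cdot)/I(1)$, where
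$$I(\chi)=\int\E\bigl[\chi(x')\rho_t(x')\Psi(t+v_x)\bigr]dx.$$
The integrand is zero when $\tau+x'$ is outside the domain of $v$. We compare $I$ with the functional $J$ for
$$K=K(\tau),\quad\pi=\pi_k(\tau),\quad z=N_kt,\quad z'=N_{k+1}t,\quad(\iota,\iota')=(\iota_k,\iota_{k+1}).$$
For these values $\hat\theta=\hat\theta(t)$.

Let $\chi$ be a test function for $d$, and put $\omega=\omega_n(M_{n-1})$. The implied constants below are absolute. By (W1) and \eqref{eq:H1}, the region $|x|>M_n-1$ contributes $O(\omega)$ to both $I(\chi)$ and $J(\chi)$.

Now let $|x|\le M_n-1$. By \eqref{eq:T}, every window containing $\tau+x$ has level at least $n-1$, so $|x'-x|\le1/M_{n-1}$. Replacing $\chi(x')\rho_t(x')$ by $\chi(x)\nu_s(x)$ thus changes the integral by $O(\omega)$. By \eqref{eq:frozen}, replacing $\Psi(t+v_x)$ by $\exp(-H(\tau,t+v_x))$ changes it by $O(K_{n+2}\omega)$.

The last expression is a function of $N_kv_x$ and $N_{k+1}v_x$ modulo 1, with Lipschitz constant at most $K_{n+1}$ in each. The windows of $x_k$ and $x_{k+1}$ both contain $\tau+x$. For $j=k,k+1$ we also have $|x_j-\tau|\le1/M_n$ and $|s(x_j)-s|\le1/M_n$. By (W2) and the definition of $\omega_n$, replacing $N_jv_x$ by $\iota_j\Theta(s,x)$ changes the integral by $O(K_{n+2}\omega)$.

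Altogether $I(\chi)-J(\chi)=O(K_{n+2}\omega)$, while $J(1)\ge e^{-K_{n+1}}$. By \eqref{eq:J} and \eqref{eq:M},
$$d\bigl(I(\cdot)/I(1),\nu_{s,\hat\theta(t)}\bigr)=O(a_s/n).$$
The map $x\mapsto(x-L_s(4\hat\theta(t)-1))/a_s$ increases $d$ by at most the factor $1/a_s$. By \eqref{eq:nust} it carries $\nu_{s,\hat\theta(t)}$ to within total variation $1-\bar m_s$ of the law with density $a_s\phi_s(a_s\,\cdot)$. This proves \eqref{eq:code}.
\end{proof}

Let $\gamma_\alpha(x)=\exp(-\alpha x-e^{-x})/\Gamma(\alpha)$. This is the density of minus the logarithm of a $Gamma(\alpha,1)$ variable.

\begin{lem}\label{lem:scheme}
For any $\xi$ there is a scheme with\\
(i) $\nu_s=\nu$, $a_s=s^{-2}$ and $L_s=s$, where $\nu$ is any positive continuous density with $\|\nu\|_*<\infty$;\\
(ii) $\nu_s=\gamma_{1/s^2}$ and $a_s=1$;\\
(iii) $\nu_s=\gamma_\alpha$ and $a_s=1$, provided that $\xi+\xi'$ has density $\gamma_\alpha$ for some $\xi'$ independent of $\xi$.
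\end{lem}

\begin{proof}
For (i) and (ii) let $\phi_s$ be the density of $a_s\bigl(\max(-s,\min(\xi,s))+\eta/s\bigr)$. It vanishes outside $[-2sa_s,2sa_s]$. Put $m_s(b)=\min_{|h|\le2sa_s}\nu_s(b+h)$, so that $r_s\ge0$. In (i), $\bar m_s\to1$ by dominated convergence. In (ii) take $L_s=s^3$. For large $s$,
$$1\ge\bar m_s\ge\frac1{\Gamma(s^{-2})}\int_{3s}^{s^3}\exp\bigl(-s^{-2}(b+2s)-e^{-s}\bigr)db\to1.$$

For (iii) let $\phi_s^0$ and $q_s$ be the densities of $\xi+\eta/s$ and $\xi'+\eta'/s$. Since $\gamma_\alpha(x-h)\le e^{\alpha h}\gamma_\alpha(x)$ for $h\ge0$, we have $q_s*\phi_s^0\le e^{2\alpha/s}\gamma_\alpha$. Fix $L$ with $\pk{|\xi|<L}>0$. Put $\phi_s(x)=\phi_s^0(x)(1-|x|/(L+s))_+/c_s$, where the normalising constant $c_s$ is positive and tends to 1. Then $L_s=s$ and
$$m_s(b)=\Bigl(1-\frac1{2s}\Bigr)c_se^{-2\alpha/s}q_s(b)+\frac1{2s}\min_{|h|\le L+s}\gamma_\alpha(b+h)$$
have the required properties.
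\end{proof}

We record how \eqref{eq:code} transfers to $Y_u$. By \eqref{eq:T}, $b(t)\to\infty$. So \eqref{eq:code} implies that $V\to0$ given $S=t$, and that $Y_u/u\to0$, in probability. We have $Y=Xy(\Phi(V))$, where $y(x)=(e^{pv(x)}-1)^{1/p}$ is decreasing and $y'(x+h)/y'(x)\to1$ as $x\to\infty$, $h\to0$. If we use scheme (i) for $-\xi$, the mean value theorem gives
\begin{equation}\label{eq:AB}
\frac{Y_u-B(u)}{A(u)}\todis\xi,\qquad B(u)=u\,y(b(t)),\quad A(u)=u\,a(t)\,|y'(b(t))|,\quad t=\ln u.
\end{equation}

\prooftheo{th:univ} Take
$$v(x)=x^{-2},\quad f_0(x)=x^{-3}e^{-x^2-x^{-2}},\quad g_0(z)=\exp(\delta z-e^{\delta z}),\quad \lambda(t)=\delta e^{\delta t},\quad\tau=\lambda^{1/4}.$$
For $x>-\tau$ put $\varkappa=\tau/(\tau+x)$ and $v=v(\tau+x)$. As a function of $x$, the product $f_0(\tau+x)g_0(t+v)$ is proportional to
$$\varkappa^3\exp\bigl(-x^2(1+\varkappa)^2\bigr)\cdot\exp\Bigl((\delta-1)v-\frac{\lambda(t)}\delta(e^{\delta v}-1-\delta v)\Bigr).$$
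Let $\tau\ge2$. The second factor is at most $e^{\delta/2}$, and it tends to $e^{-\delta/2}$ locally uniformly in $x$. The first factor tends to $e^{-4x^2}$ locally uniformly. It is at most $Ce^{-x^2}$, because $\varkappa\ge2$ implies $|x|\ge1$. Hence $\|\rho_t-\nu\|_*\to0$ for suitable $c_t$, where $\nu$ is the $N(0,1/8)$ density.

Use scheme (i) for $-\xi$ with this $\nu$, and fix $K_n,M_n$ by Lemma \ref{lem:code}. In \eqref{eq:H2} we have $z-t=O(\tau^{-2})$, so $\tau(z)-\tau=O(1/\tau)$. Thus \eqref{eq:H1} and \eqref{eq:H2} hold if each $T_n$ is large enough, and \eqref{eq:AB} follows.

The functions $\ln\Psi$, $a$ and $b$ are locally Lipschitz. By \eqref{eq:N}, the two frequencies in use at $t$ are at most $\tau^3$ times a constant depending on $M_{n+1}$. Also $\tau'=\delta\tau/4$. So almost everywhere
$$|(\ln\Psi)'(t)|+|a'(t)|+|b'(t)|\le C_n\tau^3,$$
with constants $C_n\ge1$ that do not depend on the sequence $(T_j)$. We require in addition that $T_n\ge n^3C_n$ and $\ln T_n\ge nK_{n+1}$. Since $\tau\ge T_n$, $\lambda=\tau^4$ and $a(t)\ge(n+1)^{-2}$, we obtain
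\begin{equation}\label{eq:slow}
|(\ln\Psi)'|+|a'|+|b'|=o(a\lambda),\qquad\ln\Psi(t)=o(t).
\end{equation}
Consequently $(\ln f_Z)'=-(1+o(1))\lambda$ and $\pk{Z>t}\sim f_Z(t)/\lambda(t)$. As $uw(u)=\lambda(\ln u)$, this gives the assertions on $F$.

Let $t'=t+O(1/\lambda(t))$. By \eqref{eq:slow}, $a(t')\sim a(t)$ and $b(t')-b(t)=o(a(t))$. Further $e^{t'-t}-1=O(\tau^{-4})$, which is negligible compared with $A(u)/B(u)\sim2a(t)/(p\tau)$. Hence $A(e^{t'})\sim A(u)$ and $B(e^{t'})-B(u)=o(A(u))$, and \eqref{eq:loc} follows from \eqref{eq:AB}.

Finally, for $x\ge0$,
$$\frac{f_S(t+x/\lambda(t))}{f_S(t)}=\E\Bigl[\frac{f_Z(t+V+x/\lambda(t))}{f_Z(t+V)}\Bigm|S=t\Bigr].$$
For large $t$ the ratio inside is at most $e^{-x/2}$, because $\lambda$ is increasing. It tends to $e^{-x}$ in probability, because $V\to0$. So the law of $\lambda(t)(S-t)$ given $S>t$ tends to the unit exponential law in total variation. Integrating \eqref{eq:loc} against it yields \eqref{eq:exc}. \QED

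\prooftheo{th:factor} \emph{Necessity in a).} Take a mixture in $\mathcal C(\alpha,w)$ with $\alpha>0$, and let $\lambda=\lambda(t)$ be as in \eqref{eq:vm}. Given $S>t$, the law of $\lambda V$ is proportional to
$$\frac{\pk{Z>t+y/\lambda}}{\pk{Z>t}}\cdot\frac{\pk{\lambda V\in dy}}{\pk{\lambda V\le1}}.$$
The first factor is $(1+o(1))G_t(y)$, uniformly in $y\ge0$. The second tends vaguely on $[0,\infty)$ to $\alpha y^{\alpha-1}dy$. By Potter's bounds (Bingham et al.\ (1987), Theorem 1.5.6) it gives $[0,y]$ a mass of at most $C(1+y)^{\alpha+1}$. With \eqref{eq:G} we find that $\lambda V$ given $S>t$ tends to $Gamma(\alpha,1)$. Equivalently,
\begin{equation}\label{eq:excgamma}
\frac\lambda p\Bigl(\frac YX\Bigr)^p\Bigm|X>e^t\ \todis\ Gamma(\alpha,1).
\end{equation}
The left side equals $\mathcal M_t\,(c(X)Y)^p$, where $\mathcal M_t=\lambda/(p(Xc(X))^p)$ is a function of $X$. Suppose that $c(u)Y_u\todis\cR$. Conditioning on $X$ shows that, along a subsequence, $(\mathcal M_t,c(X)Y)$ tends to a pair $(\mathcal M,\cR)$ of independent variables with $\mathcal M\in[0,\infty]$. Since $0<\cR<\infty$, \eqref{eq:excgamma} gives \eqref{eq:factor}, and in particular $0<\mathcal M<\infty$.

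\emph{Construction.} Take $\lambda$ as in \eqref{eq:vm} for a distribution function with scaling function $w$, and make it constant on $(-\infty,0]$. Put $\alpha(x)=\alpha$ if $\alpha>0$, and $\alpha(x)=s(x)^{-2}$ if $\alpha=0$. Let
$$v(x)=e^{-x},\quad f_0(x)=\alpha(x)\exp\Bigl(-\Bigl|\int_0^x\alpha(y)\,dy\Bigr|\Bigr),\quad g_0(z)=\exp\Bigl(-\Bigl|\int_0^z\lambda\Bigr|\Bigr),\quad\tau=\ln\lambda.$$
For a) use scheme (iii) with $\xi=-\ln\cR^p$ and $\xi'=-\ln\mathcal M$. For b) use scheme (ii) with $\xi=-\ln\cR^p$. For c) use scheme (i) for $-\xi$ with $\nu=\gamma_\alpha$. In each case $\nu_s=\gamma_{\alpha(\tau)}$. We take $T_n-T_{n-1}\ge n^2$, so that $\int_0^\infty\alpha(y)\,dy=\infty$. For a suitable $c_t$,
$$\rho_t(x)=\frac1{\Gamma(\alpha(\tau))}\,\frac{f_0(\tau+x)}{f_0(\tau)}\,G_t(e^{-x}).$$

Fix $n\ge2$, and let the three gaps $T_j-T_{j-1}$, $j=n,n+1,n+2$, tend to infinity. The following statements are uniform over all $t$ with $T_n\le\tau<T_{n+1}$. Such $t$ tend to infinity, and the slope of $\alpha(\cdot)$ near $\tau$ tends to 0. So $\rho_t-\nu_s\to0$ locally uniformly. For $x\le0$ we have $f_0(\tau+x)/f_0(\tau)\le C_ne^{(\alpha+1)|x|}$, and \eqref{eq:G} with $k=\alpha+2$ gives $\rho_t(x)\le C_n'e^{-|x|}$. Since $f_0$ decreases on $[0,\infty)$, for $0\le L\le T_{n+2}-T_{n+1}$ we have
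$$\int_{L+1}^\infty\rho_t^*\le C_n\int_L^\infty\frac{f_0(\tau+x)}{f_0(\tau)}\,dx\le C_n'\exp\bigl(-L\,\alpha(T_{n+2})\bigr).$$
The constants, including $\alpha(T_{n+2})$, depend only on $n$ and $\alpha$. Hence $\|\rho_t-\nu_s\|_*\to0$. Also $\tau(z)-\tau\to0$ uniformly for $0\le z-t\le e^{M_n}/\lambda(t)$.

So \eqref{eq:H1} and \eqref{eq:H2} hold at level $n$ once these three gaps are large enough. This puts finitely many lower bounds on each gap, and Lemma \ref{lem:code} applies. In a) and b) it gives $e^{b(t)}V\todis\cR^p$ given $S=t$. Therefore $c(u)Y_u\todis\cR$ with $c(u)=u^{-1}(e^{b(t)}/p)^{1/p}$. In c) it gives \eqref{eq:AB}.

\emph{The mixture belongs to $\mathcal C(\alpha,w)$.} The function $\ln f_0$ is Lipschitz, and by (W1) $\tilde x-x\to0$ uniformly as $x\to\infty$. By \eqref{eq:Pi},
$$\pk{V<e^{-x}}\sim C\int_x^\infty f_0=C\exp\Bigl(-\int_0^x\alpha(y)\,dy\Bigr).$$
Since $\alpha(y)\to\alpha$, the tail of $W_p$ is regularly varying with index $\alpha$.

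Fix $y>0$. By \eqref{eq:frozen}, on $[t,t+y/\lambda(t)]$ the function $\Psi$ is $1+o(1)$ times $\exp(-H(\tau,\cdot))$. The latter is periodic, because the $N_k$ are powers of 2. By \eqref{eq:N} it has a period of length $o(1/\lambda(t))$. Hence
$$\pk{t<Z\le t+y/\lambda(t)}\sim D_t(1-e^{-y}),$$
where $D_t$ does not depend on $y$. Put $t_0=t$ and $t_{j+1}=t_j+1/\lambda(t_j)$, so that $t_j\to\infty$. As $t\to\infty$, the ratio of $\pk{t_{j+1}<Z\le t_{j+2}}$ to $\pk{t_j<Z\le t_{j+1}}$ tends to $e^{-1}$ uniformly in $j$. Summing gives $\pk{Z>t}\sim D_t$. So $Z$ is in the Gumbel domain with scaling function $\lambda$, that is, $F\in MDA(\Lambda,w)$. \QED

\prooftheo{th:tv} \emph{Step 1: reduction.} Given $S=t=\ln u$ we have $V=k(Y_u/u)$ with $k(y)=p^{-1}\ln(1+y^p)$. In case a), $uc(u)\to\infty$. Put $b_t=0$, $a_t=1/(p(uc(u))^p)$ and $E=(0,\infty)$, and let $\varphi$ be the density of $\cR^p$. In case b), $Y_u>0$ forces $B/A\to\infty$, and $B/u\to0$. Put $b_t=k(B/u)$, $a_t=k'(B/u)A/u$ and $E=\R$, and let $\varphi$ be the density of $\xi$.

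Then $(V-b_t)/a_t$ is the image of $(c(u)Y_u)^p$, respectively of $(Y_u-B)/A$, under increasing maps that tend to the identity locally in $C^1$. So its density tends to $\varphi$ in $L^1$, and $a_t,b_t\to0$.

We may assume that $a_t$ and $b_t$ are continuous. Indeed, the integrals of the quantile function of $p_t$ over $[1/4,1/2]$ and $[1/2,3/4]$ are continuous in $t$. Matching them with those of $\varphi$ (only the first one in case a)) defines equivalent norming functions.

Put $\ell=\ln\varphi$ on $E$, and let $\psi=\ell'$ in the sense of distributions. Call an affine function $U\ne0$ admissible if we are in case b), or if $U(0)=0$. Since $\ell$ is continuous and $\varphi$ is integrable, we have
\begin{equation}\label{eq:adm}
\begin{minipage}{0.82\textwidth}
$U\psi$ is never constant for admissible $U$, and it is affine only if $\varphi$ is a Gamma density (case a)) or a Gaussian density (case b)).
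\end{minipage}
\end{equation}
Assume that $\varphi$ is not of this form. We derive a contradiction.

\emph{Step 2: a four-term identity.} By \eqref{eq:pt}, the functions
$$\ln p_{t_1+\Delta}(v)-\ln p_{t_1}(v)\quad\text{and}\quad\ln p_{t_2+\Delta}(v+t_1-t_2)-\ln p_{t_2}(v+t_1-t_2)$$
differ by a constant. Let $t$ and the four times $t'\in\{t_1,t_2,t_1+\Delta,t_2+\Delta\}$ tend to infinity along a sequence. Suppose that $(t_1-t_2)/a_t\to\theta$, and that for each of the four times $a_{t'}/a_t\to\sigma>0$ and $(b_{t'}-b_t)/a_t\to\beta$. Write $\ell_{[t']}(y)=\ell((y-\beta)/\sigma)$ for the corresponding limit. Convergence in $L^1$ gives almost everywhere convergence along a subsequence, and $\ell$ is continuous. Hence
\begin{equation}\label{eq:four}
\ell_{[t_1+\Delta]}(y)-\ell_{[t_1]}(y)=\ell_{[t_2+\Delta]}(y+\theta)-\ell_{[t_2]}(y+\theta)+\text{const},\qquad y,\,y+\theta\in E.
\end{equation}

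\emph{Step 3: limit paths.} Let $h_t>0$ be the unique solution of
$$h+\max_{|t'-t|\le h}\bigl(|a_{t'}-a_t|+|b_{t'}-b_t|\bigr)=a_t/2.$$
It is continuous in $t$. For $|r|\le1$ put
$$\epsilon_t=h_t/a_t,\qquad\sigma_t(r)=a_{t+rh_t}/a_t,\qquad\beta_t(r)=(b_{t+rh_t}-b_t)/a_t.$$

These functions are asymptotically equicontinuous. Otherwise there are points $r$ and $r+\Delta$ in $[-1,1]$, depending on $t$ and with $\Delta\to0$, at which $(\sigma_t,\beta_t)$ has different limits along a sequence. Exchanging the two points if necessary, we may assume that $r+j\Delta\in[-1,1]$ eventually, for each $j\ge0$. Pass to a subsequence along which all these points give limits $\ell_j$. By \eqref{eq:four} with $\theta=0$, $\ell_j-\ell_0=j(\ell_1-\ell_0)+\text{const}$. The $\ell_j$ are locally uniformly bounded, so $\ell_1-\ell_0$ is constant. Then two different affine maps with positive slopes give the same image of $\varphi$, which is impossible.

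Consequently the set $\cP$ of limit points $(\epsilon,\sigma,\beta)$ as $t\to\infty$, in the uniform norm, is non-empty, compact and connected. Each of them satisfies $\epsilon+\max(|\sigma-1|+|\beta|)=1/2$. We call $(1/2,1,0)$ the constant path.

We note that
\begin{equation}\label{eq:zero}
\text{each of $\sigma(1)-1$ and $\beta(1)$ has a zero on $\cP$.}
\end{equation}
Otherwise one of them has a fixed sign and is bounded away from 0. The sequence $t_{j+1}=t_j+h_{t_j}$ tends to infinity, so $\sum_ja_{t_j}=\infty$. In the first case $a_{t_j}$ would grow or decay geometrically. In the second case $b_{t_j}$ would diverge. Each of these is impossible.

\emph{Step 4: a differential equation.} Fix a path in $\cP$. For $\chi\in C_c^\infty(E)$ with $\int\chi=0$, the function $L_\chi(\sigma,\beta)=\int\chi(y)\ell((y-\beta)/\sigma)\,dy$ is smooth; in case a) we need it only for small $|\beta|$. For $r_2$ near $r_1$ and $\theta=\epsilon(r_1-r_2)$, \eqref{eq:four} gives
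\begin{align*}
&L_\chi(\sigma(r_1+\Delta),\beta(r_1+\Delta))-L_\chi(\sigma(r_1),\beta(r_1))\\
&\qquad=L_\chi(\sigma(r_2+\Delta),\beta(r_2+\Delta)-\theta)-L_\chi(\sigma(r_2),\beta(r_2)-\theta).
\end{align*}
Average over $r_2$ with a smooth weight, and take $r_2+\Delta$ as the variable in the first term on the right. The result is smooth in $\Delta$. By \eqref{eq:adm}, two of the functions $L_\chi$ form local coordinates for $(\sigma,\beta)$; in case a), one of them is a coordinate for $\sigma$. So $\sigma$ and $\beta$ are smooth on $(-1,1)$.

Put $U(x)=\beta'(r)+\sigma'(r)x$, $\dot U=\partial_rU$ and $q=U(U+\epsilon)$. Differentiate \eqref{eq:four} in $\Delta$ at 0, and then in $y$. This shows that
\begin{equation}\label{eq:inv}
\sigma(r)^{-2}\,(U\psi)'\Bigl(\frac{z-\epsilon r-\beta(r)}{\sigma(r)}\Bigr)\quad\text{does not depend on $r$}
\end{equation}
wherever the argument lies in $E$. Differentiating in $r$ gives
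\begin{equation}\label{eq:ode}
(q\psi)''=\sigma\,(\dot U\psi)'\quad\text{on }E.
\end{equation}
Equations of this kind are used in the identifiability theory of additive noise models. The exceptional solution met in Step 6 appears there too, see Zhang and Hyv\"arinen (2009).

\emph{Step 5: all polynomials $q$, for all paths and all $r$, are proportional.} In case a), a non-zero $q$ is a multiple of $x(x+\gamma)$, and \eqref{eq:ode} reads $(x+\gamma)(x\psi)''=c\,(x\psi)'$. If two values of $\gamma$ occur, subtraction shows that $(x\psi)'$ is an exponential function. The equation then forces it to be constant, contrary to \eqref{eq:adm}.

In case b), \eqref{eq:ode} integrates to $q\psi'=P\psi+c$, where $P=\sigma\dot U-q'$ is affine. Suppose that $q_1,q_2$ are linearly independent. They have degree 0 or 2, and only real zeros. Away from these zeros $\psi$ is smooth, and
$$(q_2P_1-q_1P_2)\psi=q_1c_2-q_2c_1.$$
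If $q_2P_1\ne q_1P_2$, then off a finite set $\psi$ is a rational function with numerator of degree at most 2. It has no real pole, since $\ell$ is continuous. It has no other pole, since $q_1\psi'=P_1\psi+c_1$. So $\ell$ is a polynomial of degree at most 3 and $\varphi$ is Gaussian, which was excluded.

Thus $P_1/q_1=P_2/q_2$ and $c_1=c_2=0$. This quotient vanishes at infinity. If $q_1,q_2$ had no common zero, it would vanish identically, and $\psi'=0$ would follow. So they have exactly one common zero $x_0$, and the quotient equals $k/(x-x_0)$. A linear combination of the two equations gives $(x-x_0)\psi'=k\psi$. Here $k>-1$, because $\ell$ is continuous and not constant.

Any other non-zero $q$ is independent of $q_1$ or of $q_2$. The same argument gives $(x-x_0')\psi'=k\psi$ for a zero $x_0'$ of $q$, and $x_0'=x_0$ because $\psi'\ne0$. Hence always $q(x_0)=0$ and $P(x_0)=kq'(x_0)$. Along each path, $U(x_0)\in\{0,-\epsilon\}$ is then constant in $r$. So $\dot U(x_0)=0$ and $P(x_0)=-q'(x_0)$. As $k\ne-1$, we get $q'(x_0)=0$. But then $q_1$ and $q_2$ are both multiples of $(x-x_0)^2$, a contradiction.

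\emph{Step 6: $\cP$ contains only the constant path.} Suppose first that every non-zero $q$ has degree 2. The vector $(\epsilon,\sigma'(r),\beta'(r))$ is never zero: if it were, \eqref{eq:inv} and \eqref{eq:adm} would give $U=0$ for all $r$, contrary to $\epsilon+\max(|\sigma-1|+|\beta|)=1/2$. Either $U=0$, or $U=-\epsilon$, or $U$ and $U+\epsilon$ vanish at the zeros of a fixed quadratic. So this vector lies on one of finitely many rays. By continuity the ray is the same for all $r$, and it contains $(\epsilon,\sigma(1)-1,\beta(1))\ne0$. By connectedness it is the same for all paths. By \eqref{eq:zero} it is the ray of the constant path.

It remains to treat the case where all $q$ are constant and some $q$ is non-zero. Then $\sigma\equiv1$ on $\cP$, and \eqref{eq:ode} reads $q\psi''=\beta''\psi'$. So $\psi''=\kappa\psi'$, where $\kappa\ne0$ by \eqref{eq:adm}. Every path therefore satisfies $\beta''=\kappa\beta'(\beta'+\epsilon)$, which means that $(e^{-\kappa\beta})'$ is a multiple of $e^{\kappa\epsilon r}$. Thus $\beta$ is zero or strictly monotone, and
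\begin{equation}\label{eq:lg}
e^{-\kappa\beta(r)}-1=e^{\kappa\epsilon r}\bigl(1-e^{-\kappa\beta(-r)}\bigr),\qquad|r|\le1.
\end{equation}
By \eqref{eq:zero}, the constant path belongs to $\cP$.

Let $t^+=t-\mathrm{sgn}(\kappa)\,a_t/10$. Let $\zeta(t)$ be the maximum of $(|a_{t'}-a_t|+|b_{t'}-b_t|)/a_t$ over $t'$ between $t$ and $t^+$. We claim that there are $\zeta_0>0$ and $\vartheta<1$ such that
\begin{equation}\label{eq:contr}
\zeta(t)\le\zeta_0\quad\Longrightarrow\quad\zeta(t^+)\le\vartheta\,\zeta(t)+o(1),\qquad t\to\infty.
\end{equation}
Take a sequence with $\zeta(t)\le\zeta_0$, and a limit path centred at $t^+$. If $|t-t^+|\ge h_{t^+}$ along a subsequence, then $\epsilon\le1/9$ and $\beta=O(\zeta_0)$ on one half of $[-1,1]$. By \eqref{eq:lg} the same bound holds on the other half. For small $\zeta_0$ this contradicts $\epsilon+\max|\beta|=1/2$. So the path covers $t$, and $\epsilon\ge1/10$. With $r=-\mathrm{sgn}(\kappa)/(10\epsilon)$ we have $\zeta(t)\to|\beta(-r)|$ and $\zeta(t^+)\to|\beta(r)|$. By \eqref{eq:lg}, $|\beta(r)|=e^{-|\kappa|/10}(1+O(\zeta_0))|\beta(-r)|$, which proves \eqref{eq:contr}.

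Since the constant path is in $\cP$, there are arbitrarily late times at which $\zeta$ is arbitrarily small. Iterate $t\mapsto t^+$ from these times, which moves forwards if $\kappa<0$ and backwards if $\kappa>0$. Fix $\zeta_1\in(0,\zeta_0)$. By \eqref{eq:contr}, every sufficiently late interval $[t-h_t,t+h_t]$ is covered by a bounded number of consecutive steps with $\zeta\le\zeta_1$. Letting $\zeta_1\downarrow0$ shows that every limit path is constant.

\emph{Step 7: conclusion.} Fix $\varrho\in(0,1/2)$. Since $a_t\to0$, there is a first time $t'>t$ with $|a_{t'}-a_t|+|b_{t'}-b_t|=\varrho a_t$. Along a sequence this gives a limit $(\sigma,\beta)$ with $|\sigma-1|+|\beta|=\varrho$. Apply \eqref{eq:four} with $t_2=t$, $t_1=t+\theta a_t$ and $\Delta=t'-t$, where $0<\theta<1/8$. By Step 6, $\ell_{[t_1]}=\ell$ and $\ell_{[t_1+\Delta]}=\ell_{[t']}$. So for $D(y)=\ell((y-\beta)/\sigma)-\ell(y)$, the difference $D(y+\theta)-D(y)$ does not depend on $y$. Hence $D$ is affine.

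Divide by $\varrho$ and let $\varrho\downarrow0$ along a suitable sequence. In the sense of distributions, $D/\varrho$ tends to $U\psi$ for some admissible $U$. So $U\psi$ is affine, which contradicts \eqref{eq:adm} and our assumption on $\varphi$. \QED

\prooftheo{th:conco} By \eqref{eq:exc}, the distribution function of $X$ is in the Gumbel domain with scaling function $w$. So $w(u_n)(X_{n-i+1:n}-u_n)$ is tight for each $i\le k$. Given $X_1,\ldots,X_n$, the concomitants are independent, and $Y_{[n-i+1:n]}$ has the law of $Y_u$ at $u=X_{n-i+1:n}$. By the local uniformity in \eqref{eq:loc}, the conditional law of the normalised vector tends in probability to the law of $(\xi_1,\ldots,\xi_k)$. Taking expectations completes the proof. \QED

\end{document}
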